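# Sharp Federated van Trees Bounds for Every Convex Privacy Definition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Li showed that a client with $n$ samples and zCDP budget $\rho$ adds at most $(e^{2\rho}-1)n^2\wedge np$ to the normalized Fisher information of a fully interactive transcript about a $p$-dimensional parameter. We determine how far this bound can be improved. For $\rho\ge1$, the best possible bound has order $\min_{0\le t\le1}e^{\rho t(1+t)}n^{1+t}p^{1-t}$, whose endpoints are their two terms. This follows from a contraction inequality that needs no tail assumption and holds for every privacy definition closed under post-processing and mixing. For every such definition, we also find the minimax rate of federated nonparametric regression up to constants, with arbitrary sample sizes and privacy levels. Under zCDP the rate passes through a continuum of new exponents, and the earlier inequality can be polynomially loose. In all cases the rate is attained in one round, by a pure-DP mechanism run at a random privacy level.

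**Keywords:** differential privacy, federated learning, Fisher information, minimax rates, Grothendieck inequality

## 1 Introduction

In differentially private (DP) federated learning, clients keep their data and exchange public messages. A protocol may run for many adaptive rounds and return to the same observations. Privacy is required of the transcript as a whole.

Cai and Li [7] developed a van Trees inequality for this entire class of protocols. Suppose one observation has Fisher information $I_p$. Under $\rho$-zero-concentrated DP (zCDP), they bound the contribution of a client with $n$ samples to the trace of the transcript information by
$$
(e^{2\rho}-1)n^2\wedge np. \tag{1}
$$
Under $(\varepsilon_0,\delta)$-DP, with bounded $\varepsilon_0$ and sub-Gaussian scores, their bound is
$$
\{\varepsilon_0^2n^2+\delta pn^{3/2}\log(1/\delta)\}\wedge np. \tag{2}
$$
Their applications take $\rho$ bounded. This leaves open whether the factor $e^{2\rho}$ and the remainder in (2) describe information that a protocol can really extract. It also leaves open whether interaction helps once these terms matter.

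### 1.1 Our contributions

The first term of (1) comes from an average over the privacy loss. We show that the minimum with $np$ belongs inside that average. The relevant quantity is
$$
\sup_\nu\ \mathbb E_{\varepsilon\sim\nu}\big[n^2\sinh^2(\varepsilon/2)\wedge np\big], \tag{3}
$$
where $\nu$ ranges over the laws of the absolute privacy loss that the privacy definition permits.

First, for every convex privacy definition, (3) is attained in a multinomial model and is an upper bound in every model with $p\ge n$, up to absolute constants. For zCDP this settles all $n,p,\rho$. For approximate DP, we remove the sub-Gaussian assumption from (2) and reduce its remainder by a factor of order at least $\sqrt{n\wedge p}$. Table 1 summarizes these results.

Second, we determine the minimax rate of nonparametric regression for every such definition, without logarithmic loss. Different clients may use different definitions. Interaction never improves the rate. With $m$ identical clients, $\rho\ge1$, and smoothness-to-dimension ratio $\beta$, the zCDP rate is
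$$
\max_{0\le t\le1}\big(mn^{1+t}e^{\rho t(1+t)}\big)^{-\frac{2\beta}{2\beta+1+t}}. \tag{4}
$$
The inequality of [7] yields only the terms $t=0$ and $t=1$.

| Regime | Bound in [7] | Best possible order |
|---|---|---|
| $\rho\le1$ | $\rho n^2\wedge np$ | the same |
| $\rho\ge1$, $p/n\le e^\rho$ | $np$ | the same |
| $\rho\ge1$, $e^\rho\le p/n\le e^{3\rho}$ | $e^{2\rho}n^2\wedge np$ | $np\exp\{-(\log(p/n)-\rho)^2/(4\rho)\}$ |
| $\rho\ge1$, $p/n\ge e^{3\rho}$ | $e^{2\rho}n^2$ | the same |
| $\delta$-remainder, $p\ge n$ | $\delta pn^{3/2}\log(1/\delta)$ | $\delta np$ |
| $\delta$-remainder, $p<n$ | $\delta pn^{3/2}\log(1/\delta)$ | $\delta n^{3/2}\sqrt p$, within $\sqrt{\log(e/\delta)}$ |

*Table 1. Information from one client, over models with Fisher information $I_p$. All entries are capped at $np$. The logarithmic gap in the last row does not affect our regression results.*

### 1.2 Related work

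**Lower bounds in central DP.** Private nonparametric rates were obtained by the score attack [8] and by testing reductions [13]. Our starting point, comparing a sample's score with that of an independent replacement, comes from [7, 8].

**Lower bounds in local DP.** For $n=1$ and pure DP, exponential dependence on the budget is known for distribution estimation [18] and for Fisher information [3]. Duchi and Rogers [9] cover large budgets and several privacy definitions through mutual information, in problems with independent coordinates. A scalar example in [19] shows that a lower bound for bounded $\rho$ can fail for large $\rho$.

**Lower bounds in federated DP.** The closest works are [7] and Cai, Chakraborty and Vuursteen [6]. The latter treats nonparametric regression with noninteractive protocols, bounded $\varepsilon_0$ and small $\delta$. Auddy, Peng and Paul [1] treat Gaussian DP with parameter below one. To our knowledge, neither (4) nor a rate valid for all convex privacy definitions was known.

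Several ingredients are borrowed. The axioms are those of Kifer and Lin [12]. Reduction to randomized response follows [11] and the decomposition of symmetric binary channels [16]. Subsampling with geometric dummy counts has been used in the shuffle model [14]. Conditioning on unordered pairs of samples follows [17].

**Notation.** We write $\lesssim$ and $\asymp$ for comparisons up to constants. These are absolute, except in the regression results, where they may depend on the smoothness, domain dimension and radius. They never depend on the privacy definition. The norm $\|\cdot\|$ is Euclidean or operator norm.

## 2 Federated Learning Setup

We use the protocol model of [7]. Client $l\in[m]$ holds $n_l$ observations, and all observations are independent. Each message is generated from its sender's data, private state and the public history. Public records, including public coins, are generated from the public history alone. There are finitely many rounds and no hidden shared randomness. The complete transcript is $G$.

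**Definition 2.1 (Convex privacy definition).** A *convex privacy definition* is a nonempty class $\mathcal P$ of ordered pairs of probability measures on standard Borel spaces, with two properties:

1. Applying the same Markov kernel to both members of a pair in $\mathcal P$ gives a pair in $\mathcal P$.
2. The average of two pairs in $\mathcal P$ on the same space is in $\mathcal P$.

A protocol is *$(\mathcal P_l)$-private* if, for every ordered pair of full datasets differing in one observation of client $l$, the two laws of $G$ form a pair in $\mathcal P_l$.

For $\rho$-zCDP, the class is given by the Rényi bounds $D_a(P\|Q)\le a\rho$ for all $a>1$. For $(\varepsilon_0,\delta)$-DP, it is given by $P(E)\le e^{\varepsilon_0}Q(E)+\delta$ for all events $E$. Rényi DP, Gaussian DP, $f$-DP and their intersections are further examples.

**Definition 2.2 (Lottery).** A *lottery* is a law $\nu$ on $[0,\infty]$. Let $R_\nu^\pm$ be the law of $(\varepsilon,b)$, where $\varepsilon\sim\nu$ and $b\in\{-1,1\}$ has conditional mean $\pm\tau$, with $\tau=\tanh(\varepsilon/2)$. The lottery is *admissible* if $(R_\nu^+,R_\nu^-)\in\mathcal P$. Put
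$$
h(\varepsilon)=\sinh^2(\varepsilon/2)=\frac{\tau^2}{1-\tau^2},
\qquad
\Psi(K)=\sup_{\nu\text{ admissible}}\mathbb E_\nu[h(\varepsilon)\wedge K].
$$
We write $\Psi_l$ for the function associated with $\mathcal P_l$. Thus (3) equals $n^2\Psi(p/n)$.

## 3 General Federated van Trees Lower Bounds

We assume the standard van Trees regularity conditions of [7, Assumption 1]. In particular, scores are centered and square integrable, and the score of $G$ is the conditional expectation of the full-data score. Let $S_l$ be the total score of client $l$, and set
$$
J_l=\mathbb E S_lS_l^\top,\qquad U_l=\mathbb E[S_l\mid G],\qquad A_l=\mathbb E U_lU_l^\top.
$$
The transcript information is $I_G=\sum_lA_l$, as shown in [7] and recalled in Appendix A.3.

### 3.1 Scalar trace bound for homogeneous clients

Suppose all observations have the same law, with Fisher information $I_x\neq0$ and effective rank $r=\operatorname{Tr}I_x/\|I_x\|$.

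**Theorem 3.1 (Trace contraction).** For every $(\mathcal P_l)$-private protocol and every $\theta$,
$$
\operatorname{Tr}A_l\le\Gamma_l(\theta):=170\,n_l^2\|I_x\|\,\Psi_l\Big(1\vee\frac r{n_l}\Big)\ \wedge\ n_l\operatorname{Tr}I_x.
$$
Consequently, for a prior $\pi$ with Fisher information $J_\pi$, every estimator satisfies
$$
\mathbb E_\pi\mathbb E_\theta\|\hat\theta-\theta\|^2\ge\frac{p^2}{\int\sum_l\Gamma_l\,d\pi+\operatorname{Tr}J_\pi}.
$$

**Proposition 3.2 (Sharpness).** For every $p$, there is a multinomial model with $I_x(0)=I_p$ such that, for all $(n_l)$ and $(\mathcal P_l)$, some one-round private protocol has
$$
\operatorname{Tr}A_l(0)\gtrsim n_l^2\Psi_l(p/n_l)\quad\text{for every }l.
$$

### 3.2 Matrix extension for heterogeneous clients

**Theorem 3.3 (Matrix contraction).** For independent observations with arbitrary regular laws, every $(\mathcal P_l)$-private protocol satisfies $0\preceq A_l\preceq J_l$ and
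$$
\operatorname{Tr}(J_l^\dagger A_l)\le170\,n_l\,\Psi_l\Big(1\vee\frac{\operatorname{rank}J_l}{n_l}\Big).
$$

The right side can therefore replace $(e^{2\rho_l}-1)n_l$ in the matrix van Trees inequality of [7].

### 3.3 Discussion

**Proposition 3.4 (Explicit forms).** Let $K>0$. Under $\rho$-zCDP,
$$
\Psi(K)\asymp\rho\wedge K\quad(\rho\le1),
\qquad
\Psi(K)\asymp\min_{0\le t\le1}K^{1-t}e^{\rho t(1+t)}\quad(\rho\ge1).
$$
Under $(\varepsilon_0,\delta)$-DP,
$$
\Psi(K)\asymp K\wedge\{h(\varepsilon_0)+\delta(K+\sqrt K)\}.
$$

For zCDP and $K\le1$, we have $\Psi(K)\asymp\Psi(1)\wedge K$. Hence Theorem 3.1 and Proposition 3.2 match for all $n,p,\rho$.

The factor $e^{2\rho}$ is attained by a client that uses pure $3\rho$-DP with probability $e^{-\rho}/3$ and otherwise stays silent. This strategy reaches the raw information limit once $p/n<e^{3\rho}$, which explains the middle regime in Table 1. At $p/n=e^{2\rho}$, the bound (1) is too large by a factor of order $(p/n)^{1/8}$.

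Sharpness here is over all models. Individual models can carry less information, as is known for sub-Gaussian scores under local DP [3].

For approximate DP, a further argument is needed when $r<n$.

**Proposition 3.5 (Approximate DP).** In the setting of Section 3.1, an $(\varepsilon_0,\delta)$-DP client with $n$ samples and $0<\delta\le1$ satisfies
$$
\operatorname{Tr}A_l\lesssim\|I_x\|\Big\{n^2h(\varepsilon_0)+\delta nr+\delta n^{3/2}\sqrt{r\log(e/\delta)}\Big\}.
$$

By Propositions 3.2 and 3.4, the power $n^{3/2}$ in (2) is necessary.

## 4 Application to Nonparametric Regression

Each observation is a pair $(Z,Y)$, where $Z$ is uniform on $[0,1]^d$ and $Y=f(Z)+\xi$, with independent $\xi\sim N(0,1)$. The function $f$ lies in the Sobolev ball $H^\alpha(R)$, and $\beta=\alpha/d>1/2$. Let $\mathcal R$ be the minimax value of $\mathbb E\|\hat f-f\|_{L^2}^2$ over all fully interactive $(\mathcal P_l)$-private protocols.

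For real $p\ge1$, define
$$
B=p^{2\beta+2},\qquad K_l=\frac{n_lp\wedge B}{n_l^2},\qquad F(p)=\frac1B\sum_{l=1}^mn_l^2\Psi_l(K_l).
$$
The function $F$ is nonincreasing. Here $B$ is the information needed at resolution $p$. The extra cap at $B$ prevents a rare, very informative message from being credited with more than is needed.

**Theorem 4.1 (Minimax rate for every convex privacy definition).**

(a) If $F(p)<1$, then $\mathcal R\gtrsim p^{-2\beta}$.

(b) If $F(p)\ge c$ for some $c\in(0,1]$, then a one-round protocol with public coins has worst-case risk at most $C(c,\alpha,d,R)\,p^{-2\beta}$.

Consequently $\mathcal R\asymp p_*^{-2\beta}$, where $p_*=\sup(\{1\}\cup\{p\ge1:F(p)\ge1\})$.

In the next two results, all clients have $n$ samples and the same privacy constraint.

**Corollary 4.2 (zCDP).** For $\rho\ge1$, the risk $\mathcal R$ has order (4). For $\rho\le1$,
$$
\mathcal R\asymp(mn)^{-\frac{2\beta}{2\beta+1}}+\big\{1\wedge(\rho mn^2)^{-\frac\beta{\beta+1}}\big\}.
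$$

For example, take $\beta=n=1$ and $\rho=\frac16\log m$. The inequality of [7] gives the nonprivate rate $m^{-2/3}$. The true rate is $m^{-(4\sqrt3-5)/3}\approx m^{-0.643}$.

More generally, suppose $L=\log\{(mn)^{1/(2\beta+1)}/n\}\to\infty$. The bound (1) stops excluding the nonprivate rate at $\rho=L/2$. By (4), that rate is attained exactly when $\rho\ge L-O(\sqrt L)$.

**Corollary 4.3 (Approximate DP).** For all $\varepsilon_0\ge0$ and $\delta\in[0,1]$,
$$
\mathcal R\asymp(mn)^{-\frac{2\beta}{2\beta+1}}+\min\Big\{1,\ (mn^2h(\varepsilon_0))^{-\frac\beta{\beta+1}},\ (\delta mn)^{-\frac{2\beta}{2\beta+1}},\ (\delta mn^{3/2})^{-\frac{4\beta}{4\beta+3}}+(\delta mn)^{-\frac{2\beta}{\beta+1}}\Big\}.
$$

The exponent $4\beta/(4\beta+3)$ can govern the rate. For $\beta=1$, $\varepsilon_0=0$, $m=n^3$ and $\delta=n^{-2}$, it gives $\mathcal R\asymp n^{-10/7}$.

## 5 Conclusion

The exponential factor in the federated van Trees inequality is necessary, but taking its minimum with the raw information can lose a polynomial factor. Truncating inside the average gives the optimal zCDP bound. It also leads to one rate formula for regression under all convex privacy definitions.

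We have not removed the factor $\sqrt{\log(e/\delta)}$ in Proposition 3.5 for general models. An analogue of Theorem 4.1 for Gaussian mean estimation is also left open.

## A Proofs of the General Bounds

### A.1 Lotteries

**Lemma A.1.**

(i) If $(P,Q),(Q,P)\in\mathcal P$, then the law of $|\log(dP/dQ)|$ under $(P+Q)/2$ is admissible.

(ii) Drawing $\varepsilon$ from an admissible lottery, publishing it, and running a pure $\varepsilon$-DP mechanism is $\mathcal P$-private.

*Proof.* (i) Let $\ell=\log(dP/dQ)\in[-\infty,\infty]$. Post-process $(P,Q)$ to $(|\ell|,\operatorname{sign}\ell)$ and $(Q,P)$ to $(|\ell|,-\operatorname{sign}\ell)$, using a fair sign when $\ell=0$. The average of the resulting pairs is $(R_\nu^+,R_\nu^-)$ for the stated law $\nu$.

(ii) Let $P,Q$ be the output laws on adjacent inputs, given $\varepsilon$. From $(\varepsilon,b)$, sample from $(e^\varepsilon P-Q)/(e^\varepsilon-1)$ if $b=1$, and from $(e^\varepsilon Q-P)/(e^\varepsilon-1)$ otherwise. When $\varepsilon\in\{0,\infty\}$, use $P$ and $Q$ themselves. This kernel produces $P$ under $R_\nu^+$ and $Q$ under $R_\nu^-$. ∎

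**Lemma A.2 (Pooling).** For $0<K\le1$, at least one of the following holds.

(i) A constant lottery with $h(\varepsilon)\ge K$ is admissible, so $\Psi(K)=K$.

(ii) Every admissible lottery satisfies $\mathbb E[\tau^2\wedge\sqrt K\tau]\le\Psi(K)$. Moreover, $\Psi(\bar K)\le2\sqrt{\bar K/K}\,\Psi(K)$ for $K\le\bar K\le1$.

*Proof.* Put $\tau_0=\sqrt{K/(1+K)}$. If an admissible lottery has $\mathbb E\tau\ge\tau_0$, forgetting $\varepsilon$ gives (i).

Otherwise, fix an admissible lottery. Enlarge $\{\tau>\tau_0\}$ to an event $E$ by including all other outcomes with a common probability, chosen so that $\mathbb E[\tau;E]=\tau_0\mathbb P(E)$. On $E$, replace the label $\varepsilon$ by $2\operatorname{artanh}\tau_0$ and keep $b$. This post-processing gives another admissible lottery. Hence
$$
\Psi(K)\ge K\mathbb P(E)+\mathbb E[h;E^c]\ge\sqrt K\,\mathbb E[\tau;E]+\mathbb E[\tau^2;E^c].
$$
The last claim follows because $h\wedge\bar K\le2(\tau^2\wedge\sqrt{\bar K}\tau)$ when $\bar K\le1$. ∎

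### A.2 Single client information contraction

Fix $\theta$ and a client with observations $X_1,\dots,X_n$. Let $X$ denote all clients' data, and let $X'=(X_1',\dots,X_n')$ be an independent copy of this client's data. For centered, square-integrable vector functions $s_i$, write
$$
s_i=s_i(X_i),\quad s_i'=s_i(X_i'),\quad D_i=s_i-s_i',\quad J=\sum_i\mathbb Es_is_i^\top,\quad U=\mathbb E\Big[\sum_is_i\Bigm|G\Big].
$$

Given $(X,X')$, consider the transcript laws before and after replacing $X_i$ by $X_i'$. Let $q_i,q_i'$ be jointly measurable densities of these laws with respect to their sum, and set
$$
\tau_i=\frac{q_i-q_i'}{q_i+q_i'},\qquad h_i=\frac{(q_i-q_i')^2}{4q_iq_i'}.
$$
By Lemma A.1, under the average of the two laws, $(|\tau_i|,h_i)$ is distributed as $(\tau,h)$ under an admissible lottery. Passing to either single law costs at most a factor of two in nonnegative expectations.

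Swapping $X_i$ and $X_i'$ preserves the law of $(X,X')$ and exchanges $q_i$ with $q_i'$. If an integrable $H(X,X',G)$ changes sign under this swap, then
$$
\mathbb EH=\tfrac12\mathbb E\!\int H(q_i-q_i')=\mathbb E[H\tau_i]. \tag{5}
$$

The next lemma replaces all tail assumptions on the score.

**Lemma A.3.** If scalar functions $w_i(X,X',G)$ satisfy $\mathbb E[w_i^2\mid X,X']\le v$, then
$$
\mathbb E\Big\|\sum_iw_iD_i\Big\|^2\le16\pi v\,(n\|J\|\vee\operatorname{Tr}J).
$$

*Proof.* The little Grothendieck inequality [15] states that, for a positive semidefinite matrix $(g_{ij})$ and vectors $x_i$ in the unit ball of a Hilbert space,
$$
\sum_{i,j}g_{ij}\langle x_i,x_j\rangle\le\frac\pi2\max_{e\in\{\pm1\}^n}\sum_{i,j}g_{ij}e_ie_j.
$$
Apply it conditionally on $(X,X')$, with $g_{ij}=\langle D_i,D_j\rangle$ and with each $w_i$ viewed as an $L^2$ function of $G$. The quantity in the lemma is at most $\frac\pi2v\,\mathbb E\Lambda^2$, where
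$$
\Lambda=\max_e\Big\|\sum_ie_iD_i\Big\|=\sup_{\|u\|\le1}\sum_i|\langle u,D_i\rangle|.
$$
For fixed $u$, the last sum has mean at most $\sqrt{2n\|J\|}$. Symmetrization and the contraction principle [4] give, with independent fair signs $e_i$,
$$
\mathbb E\Lambda\le\sqrt{2n\|J\|}+2\,\mathbb E\Big\|\sum_ie_iD_i\Big\|\le\sqrt{2n\|J\|}+2\sqrt{2\operatorname{Tr}J}.
$$
Deleting $D_i$ changes $\Lambda$ by at most $\|D_i\|$. The Efron–Stein inequality therefore gives $\operatorname{Var}\Lambda\le2\operatorname{Tr}J$. Thus $\mathbb E\Lambda^2\le32(n\|J\|\vee\operatorname{Tr}J)$. ∎

**Lemma A.4.** If $J\ne0$ and $K=1\vee\operatorname{Tr}J/(n\|J\|)$, then
$$
\mathbb E\|U\|^2\le170\,n\|J\|\Psi(K).
$$

*Proof.* Put $a=\mathbb E\|U\|^2$ and $E_i=\{h_i\le K\}$. Since $X'$ is independent of $G$, we have $a=\sum_i\mathbb E\langle U,D_i\rangle$. The event $E_i$ is invariant under the $i$th swap. Applying the swap to $\mathbb E[\langle U,s_i\rangle1_{E_i}]$ gives
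$$
a=\sum_i\mathbb E\Big[\langle U,s_i'\rangle\Big(\frac{q_i'}{q_i}-1\Big)1_{E_i}\Big]+\mathbb E\Big\langle U,\sum_i1_{E_i^c}D_i\Big\rangle.
$$
Conditionally on $(X,X')$,
$$
\int_{E_i}\Big(\frac{q_i'}{q_i}-1\Big)^2q_i=4\int_{E_i}h_iq_i'\le8\Psi(K),
\qquad
\int_{E_i^c}q_i\le\frac{2\Psi(K)}K.
$$
Also $\sum_i\mathbb E\langle U,s_i'\rangle^2\le\|J\|a$. Use Cauchy–Schwarz on both terms, and Lemma A.3 on the second, to obtain
$$
a\le(\sqrt8+\sqrt{32\pi})\sqrt{a\,n\|J\|\Psi(K)}.
$$
The square of the numerical factor is below 170. ∎

### A.3 Conditional independence and Theorems 3.1 and 3.3

We recall the factorization argument of [7]. Reveal the transcript one message or public record at a time. Given each prefix, the clients' data and private states are independent across clients. This follows by induction: conditioning a product measure on a message generated from one factor changes only that factor, and a public record changes none.

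Consequently, $U_l$ is the terminal value of a martingale that starts at zero and moves only at client $l$'s messages. Orthogonality of increments gives $I_G=\sum_lA_l$. Jensen's inequality gives $A_l\preceq J_l$.

Lemma A.4 applied to the scores proves the contraction in Theorem 3.1. The risk bound is then the classical van Trees inequality. Applying the lemma to the whitened scores $(J_l^\dagger)^{1/2}s_i$ proves Theorem 3.3. ∎

### A.4 Proof of Proposition 3.2

**Lemma A.5.** Given $n$ independent symbols from a law $\mu$ on $k$ points, and $\varepsilon\in(0,\infty]$, there is an unbiased pure $\varepsilon$-DP estimator with
$$
\mathbb E\|\hat\mu-\mu\|^2\lesssim\frac1n+\frac k{n^2h(\varepsilon)}.
$$

*Proof.* For $\varepsilon\le2$, add Laplace noise of scale $2/\varepsilon$ to each count. For $\varepsilon=\infty$, release the counts.

Otherwise, retain each symbol with probability $1/2$. Add to each retained count an independent variable with mass function $(1-b)b^y$, $y\ge0$, where $b=1/(e^\varepsilon-1)$. Let $P_N$ be the output law for an original count $N$. Then
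$$
P_N(y)\ge bP_N(y-1),\qquad P_{N+1}(y)=\tfrac12\{P_N(y)+P_N(y-1)\}.
$$
The inequality holds for the geometric law and is preserved by convolution. Hence $P_{N+1}/P_N\in[1/2,e^\varepsilon/2]$. A replacement raises one count and lowers another, so the mechanism is $\varepsilon$-DP.

Subtract the noise mean and multiply by $2/n$. The result is unbiased, with total variance at most $2/n+4kb/\{n^2(1-b)^2\}$. ∎

Take $k=p+1$ and $\mu_\theta=k^{-1}\mathbf1+k^{-1/2}O\theta$, where $O$ is an isometry from $\mathbb R^p$ onto $\mathbf1^\perp$. Then $I_x(0)=I_p$.

Each client independently draws $\varepsilon$ from a lottery attaining at least half of $\Psi_l(p/n_l)$. It runs Lemma A.5, or stays silent if $\varepsilon=0$. This is private by Lemma A.1.

Given $\varepsilon>0$, the estimator $\hat\theta_l=\sqrt k\,O^\top\hat\mu$ is unbiased. Differentiating its mean gives $p=\mathbb E_0[\langle\hat\theta_l,U_l\rangle\mid\varepsilon]$. By Cauchy–Schwarz,
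$$
\mathbb E_0[\|U_l\|^2\mid\varepsilon]\gtrsim n_l^2h(\varepsilon)\wedge n_lp.
$$
Averaging over $\varepsilon$ completes the proof. ∎

### A.5 Proof of Proposition 3.4 for zCDP

Every admissible lottery satisfies $4\mathbb Eh=\chi^2(R_\nu^+\|R_\nu^-)\le e^{2\rho}-1$. The constant lottery $\varepsilon=\sqrt{2\rho}$ is admissible, since pure $\varepsilon$-DP implies $\varepsilon^2/2$-zCDP [5]. These facts settle $\rho\le1$.

Let $\rho\ge1$. For $0\le t\le1$, the Rényi bound gives
$$
\mathbb E[h\wedge K]\le K^{1-t}\mathbb Ee^{t\varepsilon}\le2K^{1-t}\int\Big(\frac{dR_\nu^+}{dR_\nu^-}\Big)^tdR_\nu^+\le2K^{1-t}e^{\rho t(1+t)}.
$$

Conversely, let $u$ be the point of $[0,1]$ nearest to $(\log K-\rho)/(2\rho)$. Use $\varepsilon=\rho(1+2u)$ with probability $q=e^{-\rho u^2}/3$, and zero otherwise. For any $t>0$, put $x=\rho t(1+t)$. Then $t\varepsilon-\rho u^2\le x$ and $t\varepsilon\le3x$. The Rényi moment is therefore at most
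$$
1+q(e^{t\varepsilon}-1)\le1+\tfrac13e^x(1-e^{-3x})\le e^x.
$$
So the lottery is admissible. Its value has order
$$
e^{-\rho u^2}(e^\varepsilon\wedge K)=e^{-\rho u^2}e^{u\varepsilon}K^{1-u}=K^{1-u}e^{\rho u(1+u)}.\qquad∎
$$

## B Extension to Approximate DP

### B.1 Proof of the rest of Proposition 3.4

Call $\varepsilon$ *large* if $e^\varepsilon-1>2(e^{\varepsilon_0}-1)$. Admissibility implies
$$
\mathbb E\frac{(e^\varepsilon-e^{\varepsilon_0})_+}{1+e^\varepsilon}\le\delta.
$$
For large $\varepsilon$, the integrand is at least $\tau/2$. Since $h(\varepsilon)=(e^\varepsilon-1)^2/(4e^\varepsilon)$, we obtain
$$
\mathbb E[\tau;\varepsilon\text{ large}]\le2\delta,
\qquad
h(\varepsilon)\le4h(\varepsilon_0)\ \text{ if }\varepsilon\text{ is not large}. \tag{6}
$$
Considering $\tau\ge1/2$ and $\tau<1/2$ separately shows that $h\wedge K\le2(K+\sqrt K)\tau$. This proves the upper bound.

For the lower bound, one admissible choice is the constant $\varepsilon_0$. Another uses $\tau_0=\sqrt{K/(1+K)}$ with probability $1\wedge\delta/\tau_0$, and zero otherwise. Its two laws have total variation distance $\mathbb E\tau\le\delta$, and its value is $K\wedge\delta\sqrt{K(1+K)}$. ∎

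### B.2 Proof of Proposition 3.5

Scale so that $\|I_x\|=1$. For $r\ge n$, use Theorem 3.1 and Proposition 3.4.

Suppose $r<n$. Let $\mathcal F$ be generated by the unordered pairs $\{X_i,X_i'\}$. Given $\mathcal F$, we can write $D_i=e_ig_i$, with fixed vectors $g_i$ and independent fair signs $e_i$. Put $\widetilde U=\mathbb E[\sum_iD_i\mid G,\mathcal F]$. By Jensen's inequality and (5),
$$
\mathbb E\|U\|^2\le a:=\mathbb E\|\widetilde U\|^2=\sum_i\mathbb E[\langle\widetilde U,D_i\rangle\tau_i].
$$
Split each $\tau_i$ according to (6). By Lemma A.3, the parts that are not large contribute at most $Cn\sqrt{a\,h(\varepsilon_0)}$. The absolute value $w_i\le1$ of each large part satisfies $\mathbb E[w_i\mid\mathcal F]\le4\delta$.

We have $|\langle\widetilde U,D_i\rangle|\le\|g_i\|^2+|y_i|$, where
$$
y_i=\mathbb E\Big[\sum_{j\ne i}e_j\langle g_j,g_i\rangle\Bigm|G,\mathcal F\Big].
$$
By Jensen's inequality, $y_i$ is sub-Gaussian given $\mathcal F$, with variance proxy $v_i=\sum_{j\ne i}\langle g_j,g_i\rangle^2$. Truncating at $\sqrt{2v_i\log(e/\delta)}$ gives
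$$
\mathbb E[w_i|y_i|\mid\mathcal F]\lesssim\delta\sqrt{v_i\log(e/\delta)}.
$$
Finally, $\mathbb E\|g_i\|^2=2r$ and $\mathbb Ev_i\le4n\operatorname{Tr}I_x^2\le4nr$. Hence
$$
a\lesssim n\sqrt{a\,h(\varepsilon_0)}+\delta nr+\delta n^{3/2}\sqrt{r\log(e/\delta)}.
$$
Solving for $a$ proves the claim. ∎

## C Derivations for Nonparametric Regression

Since $F$ is nonincreasing, we may round $p$ to a $d$th power of an integer, upward in Theorem 4.1(a) and downward in (b). Partition $[0,1]^d$ into $p$ equal cubes.

### C.1 Truncated information across clients

Let $\phi(x)=\sqrt{1+x^2}-1$. This function is convex and 1-Lipschitz, and $|x|-1\le\phi(x)\le x^2$.

**Lemma C.1.** For every coordinate $u$ and every $\lambda>0$,
$$
\mathbb E\phi\Big(\sum_lU_{lu}/\lambda\Big)\lesssim\sum_l\mathbb E\phi(U_{lu}/\lambda).
$$

*Proof.* Write $M_l=U_{lu}/\lambda$. Stop its martingale from Appendix A.3 when its absolute value first exceeds one. Let $E_l$ be the event that this happens, and let $N_l$ be the stopped terminal value.

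The remainder $\phi(x+\Delta)-\phi(x)-\phi'(x)\Delta$ is at most $2(\Delta^2\wedge|\Delta|)$ for every $x$. For $|x|\le1$, it is at least a constant multiple of $\Delta^2\wedge|\Delta|$, since $\phi''$ is bounded below on $[-2,2]$. Only one martingale moves at each step, and it starts that move inside $[-1,1]$. Summing expected remainders gives
$$
\mathbb E\phi\Big(\sum_lN_l\Big)\lesssim\sum_l\mathbb E\phi(N_l)\le\sum_l\mathbb E\phi(M_l).
$$
Also $\mathbb P(E_l)\le\mathbb E\phi(N_l)/\phi(1)$. By optional stopping,
$$
\mathbb E|M_l-N_l|\le2\mathbb E[|M_l|;E_l]\le2\mathbb P(E_l)+2\mathbb E\phi(M_l)\lesssim\mathbb E\phi(M_l).
$$
The Lipschitz property of $\phi$ finishes the proof. ∎

### C.2 Proof of Theorem 4.1(a)

In each cube, place a rescaled copy $\varphi_u$ of a fixed smooth bump, with unit $L^2$ norm. Let $f_\theta=\sum_u\theta_u\varphi_u$. Scaling and interpolation give $\|f_\theta\|_{H^\alpha}\lesssim p^\beta\|\theta\|$.

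The score has coordinates $\xi\varphi_u(Z)$. In the notation of Appendix A.2,
$$
I_x=I_p,\qquad\mathbb ED_{iu}^2=2,\qquad\mathbb E|D_{iu}|\le2p^{-1/2}. \tag{7}
$$
Put $\lambda=\sqrt{B/p}$. We first show that, for each client and each $\theta$,
$$
\lambda^2\sum_u\mathbb E\phi(U_{lu}/\lambda)\lesssim n_l^2\Psi_l(K_l). \tag{8}
$$
Drop the index $l$ and write $\Psi=\Psi(K)$. The left side of (8) is at most $\mathbb E\|U\|^2$. If $n\le p$, then $K=p/n$, and Lemma A.4 proves (8).

Let $n>p$, so that $K<1$. In case (i) of Lemma A.2, the hypothesis $F(p)<1$ forces $n^2K<B$. Thus $n^2\Psi=np$, and the raw information bound proves (8).

In case (ii), write $\tau_i=\tau_i^{\rm s}+\tau_i^{\rm b}$, where $\tau_i^{\rm s}=\tau_i1\{|\tau_i|\le\sqrt K\}$. Then
$$
\mathbb E[(\tau_i^{\rm s})^2\mid X,X']\le2\Psi,
\qquad
\mathbb E[|\tau_i^{\rm b}|\mid X,X']\le2\Psi/\sqrt K. \tag{9}
$$

*Case 1: $np>B$.* By (5), $U=\mathbb E[\sum_i\tau_iD_i\mid G]$. Split this correspondingly as $U^{\rm s}+U^{\rm b}$. Using $\phi(x+y)\le x^2+|y|$, Lemma A.3, (7) and (9), the left side of (8) is at most
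$$
\mathbb E\|U^{\rm s}\|^2+\lambda\mathbb E\|U^{\rm b}\|_1\lesssim n^2\Psi+\lambda n\sqrt p\,\Psi/\sqrt K.
$$
Since $\lambda\sqrt p=n\sqrt K$, this proves (8).

*Case 2: $np\le B$.* Here $K=p/n$. Fix $u$ and put
$$
y=U_u,\qquad z=\sum_iD_{iu},\qquad z_{-i}=z-D_{iu},\qquad Q=\sum_iD_{iu}^2.
$$
Let $V(x)$ be $y$ clipped to absolute value at most $4(|x|+\sqrt Q)$.

If $V(z)\ne y$, then $|z|\le|y|/4$. Hence $|(y-V(z))z|\le y^2/4$. Moreover, $V$ is 4-Lipschitz and is constant unless $|y|>4\sqrt Q$, so
$$
\sum_i|V(z)-V(z_{-i})|\,|D_{iu}|\le4Q\,1\{|y|>4\sqrt Q\}\le y^2/4.
$$
We have $\mathbb Ey^2=\mathbb E[yz]$, and $V(z_{-i})D_{iu}$ changes sign under the $i$th swap. Therefore (5) gives
$$
\tfrac12\mathbb Ey^2\le\sum_i\mathbb E[V(z_{-i})D_{iu}\tau_i].
$$

For the small parts, use $|V|\le|y|$. Conditional Minkowski's inequality and (7), (9) bound their contribution by
$$
\Big\{\mathbb Ey^2\cdot2\Psi\,\mathbb E\Big(\sum_i|D_{iu}|\Big)^2\Big\}^{1/2}\lesssim\{\mathbb Ey^2\cdot\Psi n^2/p\}^{1/2}.
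$$
For the other parts, use
$$
|V(z_{-i})|\le4\big\{|z_{-i}|+(Q-D_{iu}^2)^{1/2}+|D_{iu}|\big\}.
$$
This bound depends only on $(X,X')$, and its first two terms are independent of $D_{iu}$. By (7) and (9), the contribution is at most a constant times
$$
\frac\Psi{\sqrt K}\,n\big(\sqrt{n/p}+1\big)\lesssim\Psi n^2/p.
$$
Thus $\mathbb Ey^2\lesssim\Psi n^2/p$. Summing over $u$ proves (8).

*From information to risk.* Let $T_u=\sum_lU_{lu}$. Lemma C.1, (8) and $F(p)<1$ give, at every $\theta$,
$$
\frac1p\sum_u\mathbb E|T_u|\le\lambda\{1+CF(p)\}\le C'\lambda.
$$
Give the coordinates of $\theta$ independent priors with density $\eta^{-1}\cos^2(\pi x/(2\eta))$ on $[-\eta,\eta]$. Each has Fisher information $\pi^2/\eta^2$. Take $\eta=c_1/\lambda$, with $c_1$ small enough that the prior lies in $H^\alpha(R)$ and $C'c_1\le1/2$.

Let $\hat\theta_u$ be $\langle\hat f,\varphi_u\rangle$ clipped to $[-\eta,\eta]$. Since $\partial_u\mathbb E_\theta\hat\theta_u=\mathbb E_\theta[\hat\theta_uT_u]$, integration by parts against the prior yields
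$$
1\le\frac\pi\eta\{\mathbb E(\hat\theta_u-\theta_u)^2\}^{1/2}+\eta\,\mathbb E|T_u|.
$$
Averaging over $u$ gives
$$
\mathbb E\|\hat f-f_\theta\|_{L^2}^2\ge\mathbb E\|\hat\theta-\theta\|^2\ge\frac{p\eta^2}{4\pi^2}\asymp p^{-2\beta}.\qquad∎
$$

### C.3 Proof of Theorem 4.1(b)

Set $\gamma=c^2/64$ and $B'=\gamma B$. We may assume $B'\ge p^2$, since otherwise $p$ is bounded and $\hat f=0$ suffices.

*Choosing the privacy levels.* We construct a random vector $(\varepsilon_l)$ with admissible marginals such that
$$
\sum_lW_l\ge B'\ \text{ almost surely},\qquad W_l=n_l^2h(\varepsilon_l)\wedge n_lp. \tag{10}
$$
Put $K_l'=(n_lp\wedge B')/n_l^2$. If $n_lp\le B'$, then $K_l'=K_l$. Otherwise $n_l>p$ and $\gamma K_l\le K_l'\le K_l<1$.

If case (i) of Lemma A.2 holds at $K_l'$ for a client of the latter kind, that client alone gives (10). If not, case (ii) gives
$$
\sum_ln_l^2\Psi_l(K_l')\ge\tfrac12\sqrt\gamma\,cB=4B'.
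$$
Choose lotteries attaining at least half of each supremum. The variables $W_l\wedge B'$ then lie in $[0,B']$, and their means sum to at least $2B'$.

Couple these variables successively, ordering each oppositely to the sum of its predecessors. The sum of a nondecreasing function and a nonincreasing function has oscillation at most the larger of their oscillations. By induction, the total has essential range of length at most $B'$. It is therefore at least $B'$ almost surely. Drawing each $\varepsilon_l$ conditionally on $W_l\wedge B'$ proves (10).

*The protocol.* Publish $(\varepsilon_l)$ as public coins. The clients estimate
$$
g(Z)=\mathbb E[\operatorname{sign}Y\mid Z]=2\Phi(f(Z))-1,
$$
where $\Phi$ is the standard normal distribution function.

Since $\alpha>d/2$, the functions $f$ are uniformly bounded. Composition with a smooth function vanishing at zero maps bounded subsets of $H^\alpha\cap L^\infty$ to bounded subsets [2, Theorem 2.87]. Hence $\|g\|_{H^\alpha}\lesssim1$. Its projection $g_p$ onto piecewise polynomials of degree below $\lceil\alpha\rceil$ on the $p$ cubes satisfies $\|g-g_p\|_{L^2}\lesssim p^{-\beta}$ [10].

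Let $e_{uj}$, $j\le k_0$, be an orthonormal polynomial basis on cube $u$, with $|e_{uj}|\le C_0\sqrt p$. Convert each observation independently to a symbol $(u,j,b)$. Here $u$ is the cube containing $Z$, the index $j$ is uniform, and the sign $b$ has mean $\operatorname{sign}(Y)e_{uj}(Z)/(C_0\sqrt p)$. The law $\mu$ of this symbol satisfies
$$
\langle g,e_{uj}\rangle=k_0C_0\sqrt p\,(\mu_{uj+}-\mu_{uj-}).
$$
Client $l$ applies Lemma A.5 at level $\varepsilon_l$, staying silent if $\varepsilon_l=0$. Given $\varepsilon_l$, its message is pure $\varepsilon_l$-DP. With the other clients' data fixed, the rest of the transcript can be generated from $\varepsilon_l$ alone. Lemma A.1(ii) thus proves privacy of the complete transcript.

*The risk.* Given the public coins, the clients' estimates are independent and unbiased, with squared errors of order at most $p/W_l$. Average them with weights proportional to $W_l$. By (10), the resulting piecewise polynomial satisfies
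$$
\mathbb E\|\hat g-g\|_{L^2}^2\lesssim p^2/B'+p^{-2\beta}\lesssim\gamma^{-1}p^{-2\beta}.
$$
Clip $\hat g$ to a fixed compact subinterval of $(-1,1)$ containing the range of every possible $g$. The inverse of $2\Phi-1$ is Lipschitz there, and applying it gives the required $\hat f$. ∎

### C.4 Proofs of Corollaries 4.2 and 4.3

In each case we show that $F\asymp m\wedge\widetilde F$, where $\widetilde F$ is continuous and $p\widetilde F(p)$ is nonincreasing. Let $\tilde p$ solve $\widetilde F(\tilde p)=1$, taking $\tilde p=1$ if $\widetilde F(1)\le1$. Theorem 4.1(a) applies at a large constant multiple of $\tilde p$. Part (b) applies at $\tilde p$, unless $\tilde p=1$, where $\hat f=0$ suffices. Hence $\mathcal R\asymp\tilde p^{-2\beta}$.

For $\rho\le1$, Proposition 3.4 gives
$$
\widetilde F(p)=\frac{mn}{p^{2\beta+1}}\wedge\frac{\rho mn^2}{p^{2\beta+2}}.
$$
For $\rho\ge1$, it gives
$$
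\widetilde F(p)=\min_{0\le t\le1}\frac{mn^{1+t}e^{\rho t(1+t)}}{p^{2\beta+1+t}}.
$$
This is direct when $np\le B$. When $np>B$, we have $K<1$, $F\asymp m$ and $\widetilde F>m$. Solving $\widetilde F=1$ proves Corollary 4.2.

For approximate DP, put $N=np\wedge B$. Since $p\le\sqrt B$,
$$
N+n\sqrt N\asymp(np+n^{3/2}\sqrt p)\wedge n\sqrt B.
$$
Proposition 3.4 therefore gives
$$
\widetilde F(p)=\frac{mn}{p^{2\beta+1}}\wedge\max\Big\{\frac{mn^2h(\varepsilon_0)}{p^{2\beta+2}},\ \frac{\delta mn}{p^{2\beta+1}},\ \frac{\delta mn^{3/2}}{p^{2\beta+3/2}}\wedge\frac{\delta mn}{p^{\beta+1}}\Big\}.
$$
Solving $\widetilde F=1$ proves Corollary 4.3. ∎
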